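# ROUTING COLLAPSE AT STABLE STATES OF DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many routes a nonlinear network can sustain. We allow any directed acyclic graph with independent trainable weights, any positively homogeneous activations such as ReLU, and any $n$ training examples. A state is *stable* if it locally minimizes the weight norm among states with the same training outputs. This includes every local minimum of a loss with weight decay. We prove that the hidden wiring of every stable state collapses to a graph whose size is bounded in terms of $n$, depth, and output dimension alone. This exact bound is of tower type, but routing memory obeys a much smaller one: in a layered network with one output, the mutual information between consecutive hidden layers, $j$ layers before the output, is at most $2j\log(4n)$. Strict local minima of ReLU networks attain this order. Finally, delete a fixed fraction of the hidden connections of a width-$N$ layered network at random. With high probability, for fixed $n$, depth, and output dimension, the nonzero hidden weights of every stable state all touch $O(\log N)$ neurons.

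## 1 INTRODUCTION

A large architecture offers many routes from input to output, and a trained network may keep only a few. Anonymous (2026) gives a precise account for positive scalar linear networks: under balance and equal path depth, stable routing states have product capacities and become chains after twin aggregation. That work observes similar behavior in ReLU networks and leaves its analysis open. We ask whether collapse persists for nonlinear networks and arbitrary data, or whether suitable wiring can sustain arbitrarily many routes.

We show that it persists at every stable state of a network with positively homogeneous activations and independent trainable weights. Capacities between hidden neurons are dominated by a product measure (Theorem 1). The hidden wiring reduces exactly to a bounded graph of dense, low-rank blocks (Theorem 2). The bounds involve only sample size, depth, and output dimension. Width, wiring, loss, data scale, and regularization strength do not enter. Both results follow from one inequality that remains valid at ReLU kinks, where the loss has no Hessian.

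We also determine how far nonlinear networks can depart from chains. At strict local minima of layered networks, the number of independent routes is bounded by a quantity that multiplies by the feature rank $k$ at each layer. An explicit ReLU family achieves the factor $k-1$ (Theorems 3 and 4). Finally, mild random pruning forces every stable state of a very wide layered network through a few neurons (Theorem 5). These results describe stable states. We do not prove that training reaches them.

## 2 DAG NETWORKS AND STABLE STATES

Let $\Gamma$ be a finite simple directed acyclic graph (DAG). Each vertex is one neuron, so a matrix edge is a complete bipartite subgraph. We count *levels* backward from the output. The $c$ outputs form $V_0$, hidden neurons form $V_1,\dots,V_{m-1}$, inputs form $V_m$, and every edge runs from a higher level to a lower one. Every architecture of depth $m$ has such levels. The network is *layered* if each edge drops exactly one level. A *hidden edge* joins two hidden neurons.

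Each input $u$ carries a vector $h_u\in\mathbb R^n$, its values on the training examples. A constant input supplies biases. The other vertices compute

$$z_v=\sum_{u\to v}w_{uv}h_u,\qquad h_v=\sigma_v(z_v)\ \text{ for hidden }v,\qquad f(w)=(z_o)_{o\in V_0}.$$

We assume only that $\sigma_v(\alpha z)=\alpha\sigma_v(z)$ for $\alpha\ge0$. This covers ReLU, leaky ReLU, linear, and fixed-gate neurons. Weights are independent real parameters, and we set $w_{uv}=0$ on non-edges. The *capacity* of an edge is $r_{uv}=w_{uv}^2$, and $Q$ is the total capacity entering the outputs.

**Stability.** A state $w$ is *stable* if it locally minimizes $\|w'\|^2$ subject to $f(w')=f(w)$. The following states are stable (Appendix A):

- Local minima of $J(w)=\ell(f(w))+\lambda\|w\|^2$, for any loss $\ell$ and any $\lambda>0$.
- Lyapunov-stable points of the subgradient flow of $J$, for ReLU with squared or cross-entropy loss.
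- In layered networks, local maxima with positive value of the normalized margin or normalized correlation. These include the stable routing states of Anonymous (2026).

We call $w$ *robustly stable* if every state joined to it by a continuous path of constant outputs and constant norm is stable. Global minima and strict local minima of $J$ are robustly stable.

**Feature rank.** Let $U_v$ be the set of hidden neurons $u$ with $w_{uv}\ne0$. The *feature rank* of a state is

$$k=\max\Big\{1,\ \max_v\dim\operatorname{span}\{h_u:u\in U_v\}\Big\}\le n.$$

## 3 FROM OUTPUT-PRESERVING MOVES TO A CAPACITY INEQUALITY

Two moves preserve the training outputs. We can rescale a hidden neuron and compensate on its outgoing edges. We can also change a neuron's incoming weights along a linear relation among its input features. Neither move changes the sign of any preactivation, so both remain available at a kink.

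Let $\Pi_v$ be the orthogonal projector of $\mathbb R^{U_v}$ whose kernel is $\{\kappa:\sum_u\kappa_uh_u=0\}$. Its rank is at most $k$. For a function $g$ on hidden neurons, write $g\odot w_v=(g_uw_{uv})_{u\in U_v}$. Appendix A combines the two moves:

**Proposition 1 (Capacity inequality).** *At a stable state, each hidden neuron $u$ has equal incoming and outgoing capacity $\nu_u$. There are vectors $\delta_v\in\mathbb R^n$ such that*

$$w_{uv}=\langle h_u,\delta_v\rangle\quad\text{on every edge }u\to v.\tag{1}$$

*For every real function $g$ on the hidden neurons,*

$$\boxed{\sum_{u\to v\ \mathrm{hidden}}r_{uv}\,g_ug_v\ \le\ S(g):=\sum_v\|\Pi_v(g\odot w_v)\|^2.}\tag{2}$$

Balance and (1) are the familiar first-order conditions. They do not limit the number of routes, since any number of identical parallel chains satisfies both.

Inequality (2) supplies the limit. Its left side is the norm saved by enlarging connected neurons together. Its right side is the cost of compensating downstream. Each receiving neuron contributes to that cost in at most $k$ directions, however many parents it has. In a layered scalar linear network, $\Pi_v$ acts as conditional expectation given $v$, which links (2) to the path-memory criterion of Anonymous (2026).

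## 4 ROUTING MEMORY: A PRODUCT LAW

In a stable layered network with $Q>0$, the capacities form a flow of value $Q$. Sample a path from this flow, and let $X_j$ be its vertex at level $j$. The pair $(X_{j+1},X_j)$ has law $r_{uv}/Q$. The *routing memory* at level $j$ is the mutual information

$$I_j=I(X_{j+1};X_j),\qquad 1\le j\le m-2.$$

Half the sum of these terms is the free energy of Anonymous (2026), which vanishes at stable scalar states. By contrast, $M$ equal disjoint routes have $I_j=\log M$.

**Theorem 1 (Product law).** *For every stable state on any DAG with hidden neurons, there is a probability measure $\mu$ on those neurons such that every hidden edge satisfies*

$$\boxed{r_{uv}\le KQ\,\mu_u\mu_v,\qquad K=c\,(4k)^{2m-2}.}\tag{3}$$

*If the network is layered and $Q>0$, then*

$$\boxed{I_j\le 2j\log(4k)+\log c.}\tag{4}$$

The proof assigns each neuron the score $a_u=\sqrt{S(\mathbf 1_u)}$. Testing (2) on a single edge gives $r_{uv}\le4a_ua_v$. Substituting this back into $S$ shows that the total score grows by at most a factor $4k$ per layer (Appendix B).

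**Competing experts.** Choose any disjoint groups of hidden neurons. By (3), the capacity inside a group $G$ is at most $KQ\,\mu(G)^2$. The group with the $i$-th largest internal capacity therefore has internal capacity at most $KQ/i^2$. This holds however many groups are available and however they are connected.

## 5 COLLAPSE TO A BOUNDED GRAPH

Equation (1) says that the weights are a rank-$n$ matrix with the entries outside $\Gamma$ set to zero. Such a masked matrix can have arbitrarily large rank. At a stable state, the mask acts like a bounded block pattern.

**Theorem 2 (Bounded collapse).** *There is a function $T(n,m,c)$ with the following property. Let $w$ be a stable state on any DAG, and fix vectors $\delta_v$ satisfying (1). The hidden and output neurons can be partitioned into at most $T(n,m,c)$ cells, each within one level, so that whenever a cell $C$ lies above a cell $C'$, either*

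$$w_{uv}=0\ \text{ on }C\times C'\qquad\text{or}\qquad w_{uv}=\langle h_u,\delta_v\rangle\ \text{ on }C\times C'.$$

*These identities include the pairs that are not edges of $\Gamma$. In particular, the matrix of all hidden weights has rank at most $nT(n,m,c)$.*

**Twin aggregation.** Delete the edges in blocks of the first kind. Complete the other blocks with edges of weight zero. The predictor is unchanged, and (1) still holds on every edge. At a differentiable minimum of $J$, the $\delta_v$ can be taken to be rescaled backpropagated gradients, so the added edges receive zero gradient.

Neurons in one cell now have the same hidden and output neighbors, and they aggregate into one vertex. The result has at most $T(n,m,c)$ hidden and output vertices. Input edges are not constrained, because parallel routes of depth two do not compete.

**Independent routes.** Let $R_j$ be the matrix of capacities $r_{uv}$ with $v\in V_j$ and $u$ hidden above level $j$. Its rank counts independent routes into that level: $M$ disjoint routes give rank $M$, and a product flow gives rank one. Our function $T$ is a tower of exponentials of height $O(m)$. Robust stability gives a singly exponential count.

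**Theorem 3 (Route count).** *At a robustly stable state on any DAG,*

$$\operatorname{rank}R_j\le ck(k+1)^{j-1}.$$

*If the network is also layered and $Q>0$, then*

$$\boxed{\operatorname{rank}R_j\le ck^j,\qquad I_j\le j\log k+\log c.}\tag{5}$$

**Recovery of chains.** Feature rank one gives the scalar conclusion for signed and nonlinear networks.

**Corollary 1.** *At a stable state of a layered network with $c=k=1$ and $Q>0$, neurons in consecutive hidden layers satisfy $r_{uv}=\nu_u\nu_v/Q$. The active hidden network is therefore a chain after twin aggregation.*

Appendix C proves these three results.

## 6 SUSTAINING MANY ROUTES

Chain collapse fails for general ReLU networks, and the dependence on depth in our bounds cannot be removed.

**Theorem 4 (Many stable routes).** *Let $k\ge3$, $m\ge3$, and $\eta>0$. There are a layered ReLU network of depth $m$ with one output, a dataset of size $n=2(k-1)$, and a strict local minimum of squared loss with weight decay, such that the feature rank is $k$ and*

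$$\operatorname{rank}R_j\ge(k-1)^j,\qquad I_j\ge(1-\eta)\,j\log(k-1)\qquad(1\le j\le m-2).$$

Thus (5) is sharp up to replacing $k$ by $k-1$, and (4) has the correct order. Four training examples already permit $2^{m-2}$ independent routes.

The architecture is a tree (Appendix D). Each branching neuron receives one excitatory input and $k-1$ inhibitory inputs, which cancel exactly on half of the examples. These kinks fix the ratios of the inputs, so no branch can grow at the expense of its siblings. The inhibitory neurons repeat the construction with the two halves of the data exchanged.

## 7 RANDOM PRUNING FORCES A BOTTLENECK

A fully connected network can spread a solution across its width by splitting neurons. If a fully connected ReLU network of hidden width $N$ has a nonzero global minimum of $J$, it has one with at least $\lfloor N/(cn^{m-1})\rfloor^2$ nonzero weights between each pair of consecutive hidden layers. Removing a small random fraction of the connections rules out all such spread states at large width.

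**Theorem 5 (Random bottleneck).** *Take a fully connected layered network with $m\ge3$ and hidden width $N\ge2$. Delete each hidden edge independently with probability $\varepsilon\in(0,1)$, and put $D=72\,\varepsilon^{-1}\log N$. With probability at least $1-mN^{-100}$, the following holds simultaneously for all datasets and all stable states. For $1\le j\le m-2$, the nonzero weights between $V_{j+1}$ and $V_j$ all touch a set of at most*

$$\boxed{c\,(kD)^j}$$

*neurons. This bound can be replaced by $C(n,m,c)\,D$ for a function $C$, and by $ck^jD$ at robustly stable states.*

For fixed $n,m,c,\varepsilon$, the pruned architecture offers order $N^2$ hidden weights, and every stable state uses $O(N\log N)$ of them. The others are exactly zero, although the penalty is quadratic. Appendix E proves the theorem and the comparison with the unpruned network.

## 8 RELATED WORK

**Routing and pathway competition.** We take capacity coordinates, twin aggregation, and the mutual-information description of routing from Anonymous (2026). That work also derives scalar training dynamics, which we do not extend. Saxe et al. (2022), Shi et al. (2022), and Kim and Lee (2026) study competition in gated or parallel linear pathways. Weight decay induces sparsity penalties in structured linear networks (Dai et al., 2021) and in parallel ReLU branches (Zhang and Wang, 2023). Our results allow nonlinear routes to overlap arbitrarily.

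**Balance and representer theorems.** Neuron rescaling and balance are classical (Neyshabur et al., 2015; Du et al., 2018), and Nurisso et al. (2026) study their geometry on ReLU DAGs. Jacot et al. (2022) use the least-norm property (1) and show that $n(n+1)$ neurons per layer suffice in fully connected networks. Parhi and Nowak (2022) and Bartolucci et al. (2024) prove deep representer theorems in which width grows by a factor $n$ per layer. Their Carathéodory-type reduction is the first step of our proof of Theorem 3. These results produce a small equivalent network. We constrain the given stable state, under an arbitrary mask.

**Low rank and sparse architectures.** Low-rank bias has been studied for fully connected ReLU networks (Timor et al., 2023; Jacot, 2023). There, rank at most $n$ already follows from (1). With a mask, first-order conditions give no such bound. Lin et al. (2020) show that sparsity can create spurious valleys in shallow networks. The counting argument in Theorem 5 is a bipartite form of the minrank bounds of Golovnev et al. (2017) and Alon et al. (2020).

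## 9 CONCLUSION

At stable states of positively homogeneous networks, sample size, depth, and output dimension limit the complexity of hidden routing on every graph. Chains arise at feature rank one. At higher rank, routing memory in layered networks can grow by order $\log k$ per layer, and the upper bound has the same order.

Several questions remain open. The true size of $T$ lies between an exponential and a tower in depth. The bounds are numerically large unless feature rank and depth are small. We have not treated tied weights, fixed identity shortcuts, or nonhomogeneous activations, and we have not determined whether or how quickly training approaches a stable state.

## A STABILITY AND THE CAPACITY INEQUALITY

**Examples of stable states.** The loss is constant on each fiber of $f$, so local minima of $J$ are stable. Likewise, a local maximum of $\Psi(f(w))/\|w\|^m$ with $\Psi(f(w))>0$ is stable, for any score $\Psi$.

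The Lyapunov statement follows the argument of Absil and Kurdyka (2006). For the stated losses, $J$ is locally Lipschitz and definable in an o-minimal structure. It therefore has finitely many Clarke-critical values (Bolte et al., 2007). Along solutions of $\dot w\in-\partial J(w)$, it satisfies $\dot J=-\operatorname{dist}(0,\partial J)^2$ almost everywhere (Davis et al., 2020).

Choose a closed ball around a Lyapunov-stable point $w$ on which $J$ takes no critical value below $J(w)$. If $w$ were not a local minimum, some trajectory starting at a lower value would stay in this ball. It would have a critical accumulation point of value below $J(w)$, a contradiction.

**Proof of Proposition 1.** Extend $g$ by zero to inputs and outputs. For every non-input vertex $v$, choose a vector $\kappa_v$ on its incoming edges with $\sum_u\kappa_{uv}h_u=0$. Define

$$w_{uv}(t)=e^{t(g_v-g_u)}(w_{uv}+t\kappa_{uv}).$$

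Induction from the inputs and positive homogeneity give $z_v(t)=e^{tg_v}z_v$ and $h_v(t)=e^{tg_v}h_v$. The outputs are constant, so the smooth function $\|w(t)\|^2$ has a local minimum at zero.

Its first derivative there is $2\sum r_{uv}(g_v-g_u)+2\sum w_{uv}\kappa_{uv}$. Varying $g$ gives balance. Varying $\kappa$ shows that the incoming weight vector at $v$ is orthogonal to every linear relation among the incoming features. This is equivalent to (1).

Now take $\kappa_v=2(I-\Pi_v)(g\odot w_v)$, extended by zero outside $U_v$. The coefficient of $t^2$ in $\|w(t)\|^2$ is

$$2\sum r_{uv}(g_v-g_u)^2+4\sum(g_v-g_u)w_{uv}\kappa_{uv}+\sum\kappa_{uv}^2.$$

By balance, the first term equals $4\sum_u\nu_ug_u^2-4\sum r_{uv}g_ug_v$. Since $\sum_uw_{uv}\kappa_{uv}=0$ for each $v$, the other two terms sum to

$$-4\sum_v\|(I-\Pi_v)(g\odot w_v)\|^2=-4\sum_u\nu_ug_u^2+4S(g).$$

The coefficient is therefore $4\big(S(g)-\sum r_{uv}g_ug_v\big)$. It is nonnegative, which proves (2). □

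**Neutral reweightings.** For a hidden level $j$, define

$$\mathcal N_j=\Big\{\gamma\in\mathbb R^{V_j}:\sum_{u\in V_j}\gamma_uw_{uv}h_u=0\text{ for all }v\Big\},\qquad\rho_j=\operatorname{codim}\mathcal N_j.$$

Each $v$ imposes at most $k$ independent conditions. It imposes none if it receives no nonzero weight from $V_j$. In particular, $\rho_1\le ck$.

**Lemma 1.** *At a stable state, $\operatorname{rank}R_j\le\rho_j$.*

*Proof.* Let $\gamma\in\mathcal N_j$, extended by zero, and let $x$ be hidden above level $j$. Then $\Pi_v(\gamma\odot w_v)=0$ for every $v$. No edge lies within a level, so (2) with $g=\mathbf 1_x+t\gamma$ reads

$$t\sum_{v\in V_j}r_{xv}\gamma_v\le S(\mathbf 1_x).$$

This holds for every real $t$. Hence $R_j\gamma=0$. □

## B THE PRODUCT LAW

**Proof of Theorem 1.** Put $\tau_{uv}=(\Pi_v)_{uu}$ for $u\in U_v$, and $\tau_{uv}=0$ otherwise. These leverage scores are nonnegative and satisfy $\sum_u\tau_{uv}\le k$. For hidden $u$, define $a_u,b_u\ge0$ by

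$$a_u^2=S(\mathbf 1_u)=\sum_vr_{uv}\tau_{uv},\qquad b_u^2=\sum_{o\in V_0}r_{uo}\tau_{uo}\le a_u^2.$$

*One edge.* The function $\sqrt S$ is a seminorm. For a hidden edge $u\to v$ and $x,y>0$, apply (2) to $g=x\mathbf 1_u+y\mathbf 1_v$. This gives $r_{uv}xy\le(xa_u+ya_v)^2$. Divide by $xy$ and take the infimum:

$$r_{uv}\le4a_ua_v.\tag{6}$$

*Propagation.* Substituting (6) into the definition of $a_u$ gives

$$a_u^2\le4a_u\sum_{v\ \mathrm{hidden}}\tau_{uv}a_v+a_ub_u.$$

Consequently, whether or not $a_u$ vanishes,

$$a_u\le4\sum_{v\ \mathrm{hidden}}\tau_{uv}a_v+b_u.\tag{7}$$

By Cauchy–Schwarz,

$$\sum_ub_u\le\sum_{u,o}\sqrt{r_{uo}\tau_{uo}}\le\sqrt{ckQ}.$$

The matrix $\tau$ on hidden neurons has column sums at most $k$. There are $m-1$ hidden levels, so $\tau^{m-1}=0$. Iterating (7) yields

$$A:=\sum_ua_u\le\sum_{i=0}^{m-2}(4k)^i\sqrt{ckQ}\le\tfrac43(4k)^{m-2}\sqrt{ckQ}.$$

Thus $4A^2\le KQ$, and (6) gives (3) with $\mu=a/A$. If $A=0$, all hidden capacities vanish and any $\mu$ works.

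*Information.* In a layered network, put $A_j=\sum_{u\in V_j}a_u$. Here $b$ is supported on $V_1$, so (7) gives $A_j\le(4k)^{j-1}\sqrt{ckQ}$. When $Q>0$, (6) shows that $A_j$ and $A_{j+1}$ are positive for $1\le j\le m-2$.

Mutual information is at most the relative entropy of the joint law with respect to any product law. Use the product law $a_ua_v/(A_{j+1}A_j)$. By (6),

$$I_j\le\log\frac{4A_{j+1}A_j}{Q}\le\log\big(c(4k)^{2j}\big).\qquad\square$$

## C EXACT COLLAPSE AND ROUTE COUNTS

The next lemma is a rank-reduction argument of the kind used in communication complexity (Nisan and Wigderson, 1995).

**Lemma 2.** *Let $P,P'$ be matrices of the same shape with $P_{uv}P'_{uv}=0$ for all $u,v$. Their columns can be partitioned into at most $2^{\operatorname{rank}P+\operatorname{rank}P'}$ classes so that, on each class, every row vanishes in $P$ or in $P'$.*

*Proof.* Induct on the sum of the ranks. If no row is nonzero in both matrices, one class suffices. Otherwise choose such a row $u$. Split the columns into those with $P_{uv}=0$ and the rest, on which $P'_{uv}=0$.

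Restriction to the first set annihilates a nonzero row of $P$, so it lowers the rank of $P$. Restriction to the second set lowers the rank of $P'$ for the same reason. Apply the induction hypothesis to both sets. □

**Proof of Theorem 2.** Write $L_{uv}=\langle h_u,\delta_v\rangle$. Call a set $C\subseteq V_j$ a *class* if every hidden $u$ above level $j$ has either $w_{uv}=0$ for all $v\in C$, or $w_{uv}=L_{uv}$ for all $v\in C$. Let $p(C)$ be the set of $u$ for which the second alternative holds.

We partition the levels into classes, starting with the $c$ outputs as singletons. Suppose the levels below $j$ have been partitioned into at most $s_j$ classes, where $s_1=c$. For $v$ in such a class $C$,

$$\sum_{u\in V_j}\gamma_uw_{uv}h_u=\Big(\sum_{u\in V_j\cap p(C)}\gamma_uh_uh_u^T\Big)\delta_v.$$

Requiring the matrix in parentheses to vanish imposes at most $n^2$ conditions per class. With Lemma 1, this gives

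$$\operatorname{rank}R_j\le\rho_j\le n^2s_j.\tag{8}$$

On the rows and columns of $R_j$, put $P=R_j$ and $P'_{uv}=L_{uv}^2-r_{uv}$. The matrix $P$ vanishes on non-edges, and $P'$ vanishes on edges by (1). Since $L_{uv}^2=\langle h_uh_u^T,\delta_v\delta_v^T\rangle$, the rank of $P'$ is at most $n^2+n^2s_j$.

The equation $P_{uv}=0$ means $w_{uv}=0$. The equation $P'_{uv}=0$ implies $w_{uv}=L_{uv}$: on an edge this is (1), and on a non-edge both sides vanish. Lemma 2 therefore partitions $V_j$ into classes, and we may take

$$s_{j+1}=s_j+2^{n^2(2s_j+1)}.$$

At the end there are at most $s=s_m$ classes. Refine them by recording, for each hidden $u$, which sets $p(C)$ contain it. This gives at most $T=s2^s$ cells with the required property. The columns in one cell have rank at most $n$, which proves the last assertion. □

**Proof of Theorem 3.** Call a hidden neuron *active* if $\nu_u>0$, and count all outputs as active. Suppose $\mathcal N_i$ contains a nonzero $\gamma$ supported on active neurons. Changing its sign if necessary, assume it has a negative entry.

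Multiply every weight incident to $u\in V_i$ by $\sqrt{1+t\gamma_u}$. The contribution $w_{uv}h_u$ is then multiplied by $1+t\gamma_u$. By the definition of $\mathcal N_i$, all preactivations below level $i$ are unchanged. The squared norm is affine in $t$, and stability forces its slope to vanish.

Increase $t$ until one factor reaches zero. The resulting state is robustly stable and has fewer active neurons. No inactive neuron becomes active, the feature rank does not increase, and $R_j$ is unchanged for every $j>i$.

Fix $j$, and apply this reduction for as long as possible at levels $1,\dots,j-1$, in that order. Let $N_i$ be the number of active neurons at level $i$ when its reduction ends, with $N_0=c$. Counting conditions gives

$$N_i\le k(N_0+\dots+N_{i-1}),\qquad\text{so}\qquad N_0+\dots+N_{j-1}\le c(k+1)^{j-1}.$$

At the final state, $\rho_j\le ck(k+1)^{j-1}$. That state is stable and has the original matrix $R_j$, so Lemma 1 gives the general bound.

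In a layered network, only the next level imposes conditions. Then $N_i\le ck^i$ and $\operatorname{rank}R_j\le ck^j$.

For the information bound, consider the matrix $r_{uv}/\sqrt{\nu_u\nu_v}$ on the active neurons of $V_{j+1}$ and $V_j$. Its operator norm is at most one by Cauchy–Schwarz. Jensen's inequality gives

$$I_j\le\log\sum_{u,v}\frac{r_{uv}^2}{\nu_u\nu_v}\le\log\operatorname{rank}R_j.\qquad\square$$

**Proof of Corollary 1.** We have $\rho_1\le1$. Suppose $\rho_j\le1$ with $j\le m-2$. By Lemma 1, $R_j$ has rank one. Its row and column sums force $r_{uv}=\nu_u\nu_v/Q$.

All active neurons of $V_{j+1}$ are therefore joined by nonzero weights to all active neurons of $V_j$. Since $k=1$, their features have the form $h_u=\beta_uh$. Equation (1) gives $w_{uv}=\beta_u\langle h,\delta_v\rangle$ on active pairs. The single condition $\sum_{u\ \mathrm{active}}\gamma_u\beta_u^2=0$ then implies $\gamma\in\mathcal N_{j+1}$. Hence $\rho_{j+1}\le1$, and the induction continues. □

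## D STRICT LOCAL MINIMA WITH MANY ROUTES

This appendix proves Theorem 4. Put $b=k-1$, and choose $\theta\in(0,1)$ with $(1-\theta)^m\ge1-\eta$. Split the $2b$ examples into sets $P_0,P_1$ of size $b$. For $i\in P_s$, define

$$q_i=\frac{\mathbf 1_{P_s}+\mathbf 1_i}{b+1}.$$

For each $s$, these $b$ vectors are linearly independent and positive on $P_s$. Each has coordinate sum one, and together they sum to $\mathbf 1_{P_s}$.

**The graph.** The graph is a tree directed toward the output. The output has $b$ *branching* parents in $V_1$, labeled by the elements of $P_1$. For a branching neuron $v\in V_j$, put $P_v=P_{j\bmod2}$, let $\bar P_v$ be its complement, and let $q_v$ be the vector of its label.

If $j\le m-2$, then $v$ has $b$ branching parents, labeled by the elements of $\bar P_v$. It also has one *relay* parent, the end of a private chain from a private input. If $j=m-1$, its only parent is a private input.

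**The weights.** Give each output edge capacity $1/b$. For a branching neuron $v$ at level at most $m-2$, with outgoing capacity $\nu_v$, give every edge of its relay chain capacity $\theta\nu_v$. Give each edge from a branching parent capacity $(1-\theta)\nu_v/b$. At level $m-1$, give the input edge capacity $\nu_v$.

This is a balanced flow with $Q=1$. Set $w^*=-\sqrt r$ between branching neurons and $w^*=\sqrt r$ elsewhere.

**The data.** Put $\alpha_v=1$ on $V_1$. For a branching parent $u$ of a branching neuron $v$, define $\alpha_u$ by

$$|w^*_{uv}|\,\alpha_u=2(1-\theta)\alpha_v/b.$$

Choose the private inputs so that a branching neuron at level $m-1$ has $z_v=\alpha_vq_v$, and the relay of every other branching neuron contributes

$$\alpha_v\Big(q_v+\frac{2(1-\theta)}{b}\mathbf 1_{\bar P_v}\Big).$$

The branching parents cancel the second term. By induction, $z_v=h_v=\alpha_vq_v$ at every branching neuron.

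Take $J(w)=\frac12\|f(w)-y\|^2+\lambda\|w\|^2$, with

$$\lambda=\frac1{2(b+1)^2},\qquad y=f(w^*)+2\lambda\delta_o,\qquad\delta_o=\frac{\mathbf 1_{P_1}-2\,\mathbf 1_{P_0}}{\sqrt b}.$$

**A smooth comparison network.** Call $(v,i)$ a *kink* if $v$ is branching at level at most $m-2$ and $i\in\bar P_v$. Near $w^*$, ReLU acts as the identity on every other hidden coordinate. This includes the zero coordinates at level $m-1$, which stay identically zero. At a kink, write

$$\operatorname{ReLU}(z)=z/4+\psi(z),\qquad\psi(z)=\max(3z/4,-z/4)\ge|z|/4.$$

Replace the term $\psi$ at each kink by an independent variable $\xi_{v,i}$, and use the identity activation elsewhere. The objective becomes a polynomial $G(w,\xi)$. Near $w^*$ we have $J(w)=G(w,\xi(w))$, where $\xi(w)\ge0$ lists the true values of $\psi$.

At $(w^*,0)$, let $\delta_v$ be $-(2\lambda)^{-1}$ times the gradient of the squared loss with respect to $z_v$. We claim that every branching neuron $u$, with child $v$, satisfies

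$$w^*_{uv}\delta_v=\frac{\nu_u}{\alpha_u}\big(\mathbf 1_{P_u}-2\,\mathbf 1_{\bar P_u}\big).\tag{9}$$

This holds on $V_1$ by the choice of $y$. If it holds for a branching neuron $v$ at level at most $m-2$, the slope $1/4$ gives

$$\delta_v=\frac{\nu_v}{\alpha_v}\big(\mathbf 1_{P_v}-\tfrac12\mathbf 1_{\bar P_v}\big).$$

A branching parent $u$ has $P_u=\bar P_v$, $w^*_{uv}<0$, and $|w^*_{uv}|\nu_v/(2\alpha_v)=\nu_u/\alpha_u$. This proves (9) by induction.

The condition $\nabla_wG(w^*,0)=0$ is equivalent to $\langle w^*_{uv}h_u,\delta_v\rangle=r_{uv}$ on every edge. There are three cases:

- On an edge leaving a branching neuron $u$, (9) gives the value $\nu_u$.
- On the input edge of a branching neuron $u$ at level $m-1$, the value is again $\nu_u$, because that neuron is linear.
- On every edge of the relay chain of $v$, the value is $\nu_v(1-(1-\theta))=\theta\nu_v$.

Hence $\nabla_wG(w^*,0)=0$. Equation (9) also gives $\partial G/\partial\xi_{v,i}=4\lambda\nu_v/\alpha_v>0$ at $(w^*,0)$.

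**Reduction to the kink manifold.** Let $\zeta(w)$ list the kink preactivations of the comparison network at $\xi=0$. The true kink preactivations are bounded by $4\xi(w)$ in absolute value, and they differ from $\zeta(w)$ by $O(\|\xi(w)\|)$. Thus $\|\zeta(w)\|=O(\|\xi(w)\|)$. The positive derivatives in $\xi$ then give a constant $\omega>0$ such that, near $w^*$,

$$J(w)\ge G(w,0)+2\omega\|\zeta(w)\|.$$

The Jacobian of $\zeta$ with respect to the weights between branching neurons is block triangular. Its diagonal blocks are invertible because the $q_i$ are independent. By the inverse function theorem, each $w$ near $w^*$ has a point $w'$ with $\zeta(w')=0$ and $\|w-w'\|=O(\|\zeta(w)\|)$. Since $\nabla_wG(w^*,0)=0$, shrinking the neighborhood gives

$$J(w)\ge G(w',0)+\omega\|\zeta(w)\|.$$

It remains to show that $w^*$ is a strict local minimum of $G(\cdot,0)$ on $\{\zeta=0\}$.

**Minimality on the manifold.** On this manifold, near $w^*$, every hidden feature is a positive multiple of its value at $w^*$. To see this, argue from the inputs. If the parents of a branching neuron have this property, independence of the $q_i$ and $\zeta=0$ force all its incoming contributions to scale by the same factor.

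Consequently $f=\sum_{i\in P_1}t_iq_i/\sqrt b$, with each $t_i$ near one. Put $x_e=\log(w_e/w_e^*)$. Along every complete path through the $i$-th parent of the output, $\sum_ex_e=\log t_i$. The capacities $r_e=(w_e^*)^2$ on that subtree, including its output edge, form a flow of value $1/b$. Summing over the subtree gives

$$\sum_er_e=\frac mb,\qquad\sum_er_ex_e=\frac{\log t_i}{b}.$$

Jensen's inequality yields $\sum_er_ee^{2x_e}\ge(m/b)\,t_i^{2/m}$, with equality only if the $x_e$ are equal. Therefore

$$G(w,0)\ge\frac12\Big\|\sum_i\frac{t_iq_i}{\sqrt b}-y\Big\|^2+\frac{\lambda m}{b}\sum_it_i^{2/m},$$

with equality at $w^*$. At $t=\mathbf 1$, the right side has zero gradient, and its Hessian is at least

$$\Big(\frac1{b(b+1)^2}-\frac{2\lambda}{b}\Big(1-\frac2m\Big)\Big)I\succ0.$$

Thus $G(w,0)\ge G(w^*,0)$ nearby. Equality forces $t=\mathbf 1$ and then $x=0$. This proves that $w^*$ is a strict local minimum of $J$.

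**Counting routes.** The parents of a branching neuron at level at most $m-2$ span $b+1=k$ dimensions, and no vertex has more parents. The feature rank is therefore $k$.

Level $j\le m-2$ has $b^j$ branching neurons. Their columns in $R_j$ are nonzero and have disjoint supports, so $\operatorname{rank}R_j\ge b^j$. Each is visited with probability $(1-\theta)^{j-1}b^{-j}$. In a tree, $X_{j+1}$ determines $X_j$. Hence

$$I_j=H(X_j)\ge(1-\theta)^{j-1}j\log b\ge(1-\eta)\,j\log b.\qquad\square$$

## E RANDOM PRUNING

Call a real $s\times s$ matrix an *$(s,\rho,t)$-matrix* if it has rank $\rho$, has $t$ nonzero entries, and contains a row basis and a column basis with at most $4\rho t/s$ nonzero entries in total. We use three facts from Alon et al. (2020, Lemmas 2.2, 2.4, and 2.5 of the arXiv version). The first and third are due to Golovnev et al. (2017).

1. Every $s_0\times s_0$ matrix of rank $\rho_0$ has a principal $(s,\rho,t)$-submatrix with $\rho/s\le\rho_0/s_0$.
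2. The $(s,\rho,t)$-matrices have at most $\binom s\rho^2s^{20\rho t/s}$ zero patterns.
3. An $s\times s$ matrix of rank $\rho$ with no zero diagonal entry has at least $s^2/(4\rho)$ nonzero entries.

**Lemma 3.** *Delete each position of an $N\times N$ array independently with probability $\varepsilon$. With probability at least $1-N^{-100}$, every real matrix $M$ supported on the remaining positions has its nonzero entries covered by at most $D\operatorname{rank}M$ rows and columns.*

*Proof.* Suppose some $M$ needs more lines. By Kőnig's theorem, after reordering it has a square submatrix of size greater than $D\operatorname{rank}M$ with no zero diagonal entry. Facts 1 and 3 give an $(s,\rho,t)$-submatrix with

$$s\ge D\rho\ge D,\qquad t\ge sD/4\ge D^2/4.$$

Fix $(s,\rho,t)$. There are at most $N^{2s}$ ordered choices of rows and columns. By Fact 2, the number of possible supports is at most

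$$N^{4s+20t/D}\le N^{36t/D}=e^{\varepsilon t/2}.$$

Each support survives with probability at most $e^{-\varepsilon t}$. The triple therefore contributes at most $e^{-\varepsilon D^2/8}=N^{-9D}$ to the failure probability. There are at most $N^4$ triples, and $D>49$. □

**Proof of Theorem 5.** Assume the conclusion of Lemma 3 for every pair of consecutive hidden layers. This event depends only on the graph and has the stated probability.

Fix a stable state. Let $\chi_j$ be the smallest number of neurons meeting all nonzero weights between $V_{j+1}$ and $V_j$. These weights have the same support as $R_j$. Lemmas 3 and 1 give

$$\chi_j\le D\operatorname{rank}R_j\le D\rho_j.\tag{10}$$

Write a minimum cover as $B\cup B'$, with $B\subseteq V_{j+1}$ and $B'\subseteq V_j$. A vector $\gamma$ lies in $\mathcal N_{j+1}$ if it vanishes on $B$ and satisfies the conditions imposed by the neurons in $B'$. Hence

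$$\rho_{j+1}\le|B|+k|B'|\le k\chi_j.$$

Starting from $\rho_1\le ck$, induction gives $\chi_j\le c(kD)^j$. The other two bounds follow by inserting (8) or Theorem 3 into the first inequality of (10). □

**The unpruned network.** Start from a nonzero global minimum of a fully connected ReLU network. Apply the reduction in the proof of Theorem 3 at every hidden level. The result is a nonzero global minimum with at most $cn^{m-1}$ active neurons per level.

If $M=\lfloor N/(cn^{m-1})\rfloor\ge1$, replace each active hidden neuron by $M$ copies. Divide each weight by $\sqrt M$ for each of its hidden endpoints. The outputs and the norm are unchanged. A nonzero balanced flow contains a complete path, and the copies of that path supply $M^2$ nonzero weights between each pair of consecutive hidden layers.
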